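# A short proof of the geometric convergence of relaxation algorithms for the linear semi-infinite feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferrer, Goberna, González-Gutiérrez and Todorov proved that their extended relaxation algorithm for linear semi-infinite systems converges geometrically under three assumptions: the solution set is full-dimensional, the norms of the coefficient vectors are bounded and bounded away from zero, and the relaxation parameters lie in a compact subinterval of $(0,2)$. This note gives a short self-contained proof. It evaluates one elementary inequality at two points, an interior solution and the current iterate, and uses neither an error bound nor projections onto the solution set. The proof needs only a full-dimensional solution set, nonzero coefficient vectors, and parameters in an interval $[\nu,2]$ with $\nu>0$. In particular, it covers reflections.

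**Keywords:** Linear semi-infinite systems, feasibility problem, relaxation method, geometric convergence.

## 1 Introduction

We consider the feasibility problem

$$(LFP)\quad \text{Find } x\in\mathbb R^n \text{ such that } a(t)^\top x\ge b(t),\ \forall t\in T,$$

where $T$ is an arbitrary nonempty index set, $a(t)\in\mathbb R^n\setminus\{0_n\}$ and $b(t)\in\mathbb R$. Its solution set is denoted by $F$.

The relaxation method goes back to Agmon [1] and to Motzkin and Schoenberg [11], and was studied for infinite systems in [6], [7], [9] and [10]. At step $r$ it picks a violated constraint and moves towards the corresponding hyperplane by $\lambda_r$ times the distance to it. In the extended relaxation algorithm (ERA) of [5], the chosen constraint is the most violated one up to a factor $M>1$, and $\lambda_r\in[\nu,2]$ is arbitrary, with $\nu>0$ fixed. Two results are proved there for an infinite sequence $\{x^r\}$ generated by ERA.

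- *Convergence* [5, Theorem 6]. If $\dim F=n$, then $\{x^r\}$ converges to some $\bar x\in F$.
- *Geometric convergence* [5, Theorem 11]. If, in addition, $\sup_r\lambda_r<2$, $\inf_T\|a(t)\|>0$ and $\sup_T\|a(t)\|<+\infty$, then there exist $M>1$ and $\theta\in(0,1)$ such that $\|x^r-\bar x\|\le\theta^r\|x^0-\bar x\|$ for all large $r$.

The first proof continues a computation from [7], and the second rests on an error bound quoted from [6]. The simplest earlier proof of a result of this kind that we know is that of Borodin and Kopecká [4, Remark 3], which refines work of Gubin, Polyak and Raik [8]. It treats $\lambda_r=1$, for general convex sets, and also passes through an error bound.

In this note we prove both results from one inequality, for every $M>1$ and without the three additional assumptions of the second result. We show directly that each step covers at least a fixed fraction of the remaining length of the trajectory.

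Section 2 fixes the notation and describes ERA. Section 3 derives the basic inequality and the convergence theorem, and Section 4 proves the geometric rate. Section 5 compares the argument with earlier proofs and gives the sources of its ingredients. Section 6 concludes. No proof below relies on a cited result.

## 2 Preliminaries

The norm is the Euclidean one. For $t\in T$ we write

$$u_t:=\frac{a(t)}{\|a(t)\|},\qquad h_t(x):=\frac{a(t)^\top x-b(t)}{\|a(t)\|},$$

so that $F=\{x: h_t(x)\ge0,\ \forall t\in T\}$.

From now on $\dim F=n$. Being convex, $F$ then contains a closed ball with some center $z$ and radius $\delta>0$. Since $z-\delta u_t\in F$,

$$h_t(z)\ge\delta,\quad\forall t\in T. \tag{1}$$

Given an iterate $x^r$, let $\mu_r:=-\inf_{t\in T}h_t(x^r)$. This number is finite because $h_t(x^r)\ge\delta-\|x^r-z\|$. By definition,

$$h_t(x^r)\ge-\mu_r,\quad\forall t\in T. \tag{2}$$

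Fix $M\ge1$ and $\nu\in(0,2]$. We call $\{x^r\}$ a *relaxation sequence* if at each step there are $t_r\in T$ and $\lambda_r\in[\nu,2]$ such that

$$\varepsilon_r:=-h_{t_r}(x^r)>0,\qquad \mu_r\le M\varepsilon_r,\qquad x^{r+1}=x^r+\lambda_r\varepsilon_r u_{t_r}.$$

The length $s_r:=\lambda_r\varepsilon_r$ of the step then satisfies

$$\mu_r\le\frac M\nu\,s_r. \tag{3}$$

We put $R:=\|x^0-z\|$. Observe that $R>\delta$, as $x^0\notin F$.

Every sequence generated by ERA is a relaxation sequence. Indeed, ERA keeps an accuracy level $\beta>0$ and finds $t_r$ with $\varepsilon_r>\mu_r-\beta$. It takes the step if $\beta<(M-1)\varepsilon_r$, and otherwise halves $\beta$ and tries again. At an infeasible point the test is passed once $M\beta\le(M-1)\mu_r$, so finitely many halvings suffice. When it is passed, $\varepsilon_r>0$ and $\mu_r<\varepsilon_r+\beta<M\varepsilon_r$.

ERA also stops as soon as $\varepsilon_r$ falls below a tolerance $\tau>0$. Infinite sequences arise only when this rule is replaced by stopping at feasible points. Remark 4 treats the case $\tau>0$.

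## 3 Convergence of relaxation sequences

The following inequality is our only tool. The point $y$ in it need not be feasible.

**Lemma 1** *For every relaxation sequence, all indices $r\le m$ and every $y\in\mathbb R^n$,*

$$2\sum_{k=r}^{m-1}s_k\,h_{t_k}(y)\le\|x^r-y\|^2-\|x^m-y\|^2. \tag{4}$$

**Proof.** Since $u_{t_k}^\top(y-x^k)=h_{t_k}(y)+\varepsilon_k$, expanding the square gives

$$\|x^k-y\|^2-\|x^{k+1}-y\|^2=2s_k\,h_{t_k}(y)+s_k(2\varepsilon_k-s_k).$$

The last term is nonnegative because $\lambda_k\le2$. Summing over $k$ gives (4). ■

**Theorem 2 (Convergence)** *Assume that $\dim F=n$, and let $\{x^r\}$ be an infinite relaxation sequence. Then $\sum_k s_k<+\infty$, $\|x^r-z\|\le R$ for all $r$, and $\{x^r\}$ converges to some $\bar x\in F$.*

**Proof.** By (1) and (4) with $y=z$, for every $m$,

$$2\delta\sum_{k=0}^{m-1}s_k+\|x^m-z\|^2\le R^2. \tag{5}$$

This gives the first two claims, and hence the existence of $\bar x=\lim_r x^r$. By (2) and (3), $h_t(x^r)\ge-Ms_r/\nu\to0$ for each $t\in T$, so $\bar x\in F$. ■

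## 4 Rate of convergence of relaxation sequences

We now evaluate (4) at the current iterate as well as at $z$.

**Theorem 3 (Geometric convergence)** *Assume that $\dim F=n$, and let $\{x^r\}$ be an infinite relaxation sequence, with $\lambda_r\in[\nu,2]$ and limit $\bar x\in F$. Then*

$$\|x^r-\bar x\|\le\frac R\delta\,q^r\,\|x^0-\bar x\|\ \text{ for all } r,\qquad\text{where } q:=1-\frac{\nu\delta^2}{2MR^2}\in(0,1). \tag{6}$$

*In particular, for each $\theta\in(q,1)$, we have $\|x^r-\bar x\|\le\theta^r\|x^0-\bar x\|$ for all large $r$.*

**Proof.** Let $L_r:=\sum_{k\ge r}s_k>0$ be the remaining length of the trajectory, and let $m\to\infty$ in (4). Taking $y=z$ and using (1), we get

$$2\delta L_r\le\|x^r-z\|^2-\|\bar x-z\|^2\le2R\,\|x^r-\bar x\|, \tag{7}$$

where the second inequality holds because $\|x^r-z\|$ and $\|\bar x-z\|$ are at most $R$ and differ by at most $\|x^r-\bar x\|$. Taking $y=x^r$ and using (2), we get

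$$\|x^r-\bar x\|^2\le2\mu_rL_r. \tag{8}$$

Together, (7) and (8) give $\delta^2L_r^2\le2R^2\mu_rL_r$. So, by (3),

$$L_r\le\frac{2R^2}{\delta^2}\,\mu_r\le\frac{2MR^2}{\nu\delta^2}\,s_r .$$

Hence $L_{r+1}=L_r-s_r\le qL_r$, and $0<q<1$ since $\nu\le2M$ and $\delta<R$. Therefore

$$\|x^r-\bar x\|\le L_r\le q^rL_0\le\frac R\delta\,q^r\,\|x^0-\bar x\|,$$

the last inequality being (7) with $r=0$. Finally, $(R/\delta)q^r\le\theta^r$ for all large $r$. ■

Theorems 2 and 3 contain Theorems 6 and 11 of [5]. The remark and the example below are complements.

**Remark 4** *Suppose that ERA is run with a tolerance $\tau>0$ and has made $m\ge1$ steps, each necessarily of length at least $\nu\tau$. The derivation of $L_{r+1}\le qL_r$ applies unchanged for $r<m$, with $x^m$ in place of $\bar x$ and $L_r=s_r+\dots+s_{m-1}$. Together with (5), this gives $\nu\tau\le L_{m-1}\le q^{m-1}R^2/(2\delta)$. As $q\le e^{-(1-q)}$, the number of steps satisfies*

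$$m\le1+\frac{2MR^2}{\nu\delta^2}\,\ln\frac{R^2}{2\delta\nu\tau}.$$

**Example 5** *Consider the system $\{x\ge-t,\ t\in[0,1]\}$ in $\mathbb R$, for which $F=[0,+\infty)$. Let $M>2$, $\lambda_r=\nu\in(0,2]$, $x^0=-1$ and $t_r=(1-1/M)|x^r|$. Then $\mu_r=|x^r|$ and $\varepsilon_r=|x^r|/M$, so that*

$$x^r=-(1-\nu/M)^r .$$

*Thus a relaxation sequence can be infinite even when every step is a reflection ($\nu=2$). Taking $z=\delta=1$, we have $R=2$ and $q=1-\nu/(8M)$. So the dependence of $1-q$ on $\nu/M$ in (6) is of the right order.*

## 5 Comparison with earlier proofs

The classical proof of a geometric rate, as given in [4, Remark 3] and followed in outline in [5], starts from the one-step distance inequality at feasible points. It then has three stages:

1. An error bound $d(x^r,F)\le C\mu_r$ is established. In [4] this is done by constructing a feasible point on the segment joining $x^r$ to $z$ (see also [8, Lemma 5]). In [5] it is quoted from [6].
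2. The iterate is projected onto $F$, and the error bound is used to show that $d(x^r,F)$ contracts.
3. The rate is transferred from the distances to the iterates through $\|x^r-\bar x\|\le2d(x^r,F)$, which requires a further argument based on Fejér monotonicity.

The contraction in the second stage comes from the term $s_k(2\varepsilon_k-s_k)=\lambda_k(2-\lambda_k)\varepsilon_k^2$, which vanishes for reflections. That route therefore cannot give the convergence theorem on the whole range $[\nu,2]$. A separate finite-length argument is needed for it, and one appears both in [5] and in [4, Remark 3(a)].

The present proof keeps the finite-length argument and replaces the three stages by the substitution $y=x^r$ in the same inequality. No feasible point is constructed and nothing is projected onto $F$. No transfer is needed, because the contracting quantity $L_r$ already dominates $\|x^r-\bar x\|$. The term $\lambda_k(2-\lambda_k)\varepsilon_k^2$ is discarded, which is why $\lambda_k=2$ needs no special treatment. As a by-product, $1-q$ is of order $1/M$, whereas the classical route gives order $1/M^2$.

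Several ingredients are known.

- The identity in Lemma 1 is the usual one for relaxation and subgradient steps, and underlies [1, Lemma 2.1].
- The finite-length estimate (5) is essentially inequality (11) of [5]. It is an instance of Raik's theorem on Fejér monotone sequences with respect to a set with nonempty interior (see [3, Proposition 5.10]).
- Obtaining a geometric rate by bounding the tail of a series by its first term is a standard device, used for trajectory lengths by Attouch and Bolte [2].
- Testing steps against an iterate also occurs in [4, proof of Theorem 1], which builds on work of Jones and Temlyakov on greedy approximation. There, earlier steps are tested against a later iterate in order to prove the Cauchy property.

What we have not found in the literature is the use of (8), which tests all later steps against the current iterate, together with (7) to obtain the rate without an error bound.

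## 6 Conclusions

When $\dim F=n$, the convergence and the geometric rate of ERA both follow from inequality (4). At an interior point, it bounds the remaining length by a multiple of the distance to the limit. At the current iterate, it bounds the square of that distance by twice the remaining length times the current violation. The argument holds for all parameters in $[\nu,2]$, so it also gives a geometric rate for the random-step implementation of [5], whose parameters are drawn from that whole interval.

## References

[1] Agmon, S. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 382-392.

[2] Attouch, H. & Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Programming* 116, 5-16.

[3] Bauschke, H.H. & Combettes, P.L. (2011). *Convex analysis and monotone operator theory in Hilbert spaces*. New York: Springer.

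[4] Borodin, P.A. & Kopecká, E. (2024). Convergence of remote projections onto convex sets. arXiv:2312.17574.

[5] Ferrer, A., Goberna, M.A., González-Gutiérrez, E. & Todorov, M.I. (2015). A comparative note on the relaxation algorithms for the linear semi-infinite feasibility problem. Version of November 25, 2015.

[6] González-Gutiérrez, E., Rebollar, L.A. & Todorov, M.I. (2011). Rate of convergence of a class of numerical methods solving linear inequality systems. *Optimization* 60, 947-957.

[7] González-Gutiérrez, E., Rebollar, L.A. & Todorov, M.I. (2012). Relaxation methods for solving linear inequality systems: converging results. *Top* 20, 426-436.

[8] Gubin, L.G., Polyak, B.T. & Raik, E.V. (1967). The method of projections for finding the common point of convex sets. *USSR Comput. Math. Math. Phys.* 7(6), 1-24.

[9] Hu, H. (1994). A projection method for solving infinite systems of linear inequalities. In: D.-Z. Du & J. Sun (Eds.), *Advances in optimization and approximation* (pp. 186-194). Dordrecht: Kluwer.

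[10] Jeroslow, R.G. (1979). Some relaxation methods for linear inequalities. *Cahiers du Cero* 21, 43-53.

[11] Motzkin, T.S. & Schoenberg, I.J. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 393-404.
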